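# Learnable Non-Stationarity in Dueling Bandits Under General Identifiability

Claude

*Autonomous unpublished manuscript*

## Abstract

In non-stationary $K$-armed dueling bandits, the Condorcet winner may pass through $S$ phases in $T$ rounds while there are only $\tilde S\ll S$ *significant* phases. With strong transitivity and a triangle inequality, dynamic regret depends on $\tilde S$ alone. Without them, it can be linear even when $\tilde S=1$. Suk and Agarwal (2024) asked whether some count between $\tilde S$ and $S$ can be learned, and studied this question under the *general identifiability condition* (GIC).

We determine that count. Under GIC, the minimax dynamic regret is $\tilde\Theta(\sqrt{S_{\rm int}KT})$, where
$$S_{\rm int}=S^{2/3}\tilde S^{1/3}+S/K .$$
One algorithm attains this rate without knowing $S$ or $\tilde S$. It improves by a factor of up to $\sqrt K$ on the rate $\sqrt{SKT}$ of algorithms that are told $S$. The lower bound holds even under strong stochastic transitivity and with both counts known. We also show that if only a Condorcet winner is assumed, then $\sqrt{SKT}$ cannot be improved, even when $\tilde S=1$.

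## 1 Introduction

In $K$-armed *dueling bandits*, a learner repeatedly chooses two arms and observes a noisy comparison between them. Its regret is usually measured against the *Condorcet winner* (CW), an arm that wins every comparison with probability at least $1/2$.

In the *non-stationary* problem, preferences change and the benchmark is the current winner. If the winner has $S$ phases, Saha and Gupta (2022) obtain dynamic regret $\tilde O(\sqrt{SKT})$ when $S$ is known. Buening and Saha (2023) obtain $\tilde O(K\sqrt{ST})$ *adaptively*, that is, without this knowledge.

Many winner switches are harmless, because one *safe* arm keeps its regret small across all of them. The number $\tilde S$ of significant phases counts only the changes that leave no safe arm. Under strong stochastic transitivity (SST) and the stochastic triangle inequality (STI), Suk and Agarwal (2023) adaptively attain $\tilde O(\sqrt{\tilde SKT})$. They also show that under SST alone, regret can be linear with $\tilde S=1$. Their construction switches the winner in a constant fraction of rounds, so it leaves open what a safe arm is worth when $S\ll T$. This motivates Question #2 of Suk and Agarwal (2024), which we state in quantitative form.

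**Question.** *Outside SST∩STI, can one adaptively attain $\tilde O(\sqrt{S_{\rm int}KT})$ for a count $S_{\rm int}$ between $\tilde S$ and $S$? How small can this count be?*

Suk and Agarwal (2024) made progress under GIC, which requires the winner to beat each arm by the largest margin. They obtained a rate of order $T^{2/3}$ in terms of a count $S_{\rm approx}$ of approximate winner phases.

We give matching upper and lower bounds under GIC, up to logarithmic factors, for
$$S_{\rm int}\doteq S^{2/3}\tilde S^{1/3}+S/K. \tag{1}$$
For example, if one arm is safe throughout, the optimal regret is of order $S^{1/3}\sqrt{KT}+\sqrt{ST}$. Such a rate cannot come from tracking the winner, since merely searching for each winner can cost $\sqrt{SKT}$. Our algorithm finds a small random sample of the winners and uses them to identify a safe arm.

Further related work and the origins of our tools are discussed in Appendix D.

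### 1.1 Tabular Summary of Contributions

| | Model | Dynamic regret | Adaptive? |
|---|---|---|---|
| **Upper bounds** | | | |
| Saha and Gupta (2022) | CW | $\sqrt{SKT}$ | No |
| Buening and Saha (2023) | CW | $K\sqrt{ST}$ | Yes |
| Suk and Agarwal (2023) | SST∩STI | $\sqrt{\tilde SKT}$ | Yes |
| Suk and Agarwal (2024) | GIC | $S_{\rm approx}^{1/3}K^{2/3}T^{2/3}$ | Yes |
| Theorem 3 | GIC | $S^{1/3}\tilde S^{1/6}\sqrt{KT}+\sqrt{ST}$ | Yes |
| **Lower bounds** | | | |
| Suk and Agarwal (2023) | SST | $T$, for $\tilde S=1$ and $S\asymp T$ | |
| Theorem 1 | SST, hence GIC | $S^{1/3}\tilde S^{1/6}\sqrt{KT}+\sqrt{ST}$ | |
| Theorem 2 | CW | $\sqrt{SKT}$, for $\tilde S=1$ | |

*Table 1: Dynamic regret rates, with logarithmic factors omitted.*

## 2 Setup – Non-stationary Dueling Bandits

Preference matrices $P_1,\dots,P_T$, with $P_t(a,a')+P_t(a',a)=1$, are fixed in advance. In round $t$ the learner plays $(i_t,j_t)\in[K]^2$ and observes a $\mathrm{Ber}(P_t(i_t,j_t))$ outcome. Let $\delta_t\doteq P_t-1/2$.

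**Condorcet Criterion.** A winner $a_t^*$ satisfies $r_t(a)\doteq\delta_t(a_t^*,a)\ge0$ for every arm $a$. We extend $\delta_t$ and $r_t$ linearly to distributions over arms, and define
$$R_I(a)\doteq\sum_{t\in I}r_t(a),\qquad \mathrm{Regret}\doteq\sum_{t=1}^T\frac{r_t(i_t)+r_t(j_t)}2 .$$

**Condition 1 (GIC).** In every round, $\delta_t(a_t^*,a')\ge\delta_t(a,a')$ for all arms $a,a'$. The arm $a_t^*$ need not be unique.

SST requires an ordering in each round such that $\delta_t(i,k)\ge\max\{\delta_t(i,j),\delta_t(j,k)\}$ whenever $i\succeq j\succeq k$. It implies GIC. STI requires $\delta_t(i,k)\le\delta_t(i,j)+\delta_t(j,k)$ for these triples.

### 2.1 Non-Stationarity Measures

The number of **winner phases** is $S\doteq1+\sum_{t\ge2}\mathbf 1\{a_t^*\ne a_{t-1}^*\}$. Preferences may still change in every round of a phase.

**Definition 1.** An arm $a$ is **safe** on an interval if $R_I(a)<\sqrt{K|I|}$ for all its subintervals $I$. The number $\tilde S$ of **significant phases** is the least number of intervals that partition $[T]$ and each have a safe arm.

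This is the count of Buening and Saha (2023) and Suk and Agarwal (2023), whose recursive definition builds the partition greedily. They write $|I|-1$ for $|I|$, and our results hold under either convention. Always $\tilde S\le S$, so $\tilde S\le S_{\rm int}\le2S$.

## 3 Dynamic Regret Lower Bounds

Both bounds apply to algorithms that know $S$ and $\tilde S$. The proofs are in Appendix A.

**Theorem 1.** *Let $K\ge3$, $1\le\tilde S\le S$ and $T\ge SK$. For every algorithm, some SST environment with at most $S$ winner phases and at most $\tilde S$ significant phases has*
$$\mathbb E[\mathrm{Regret}]\ge\Omega\left(\sqrt{S_{\rm int}KT}\big/\log^3(KT)\right).$$

Without GIC, a safe arm does not help in the worst case.

**Theorem 2.** *Let $K\ge6$ and $T\ge SK$. For every algorithm, some environment with unique Condorcet winners, at most $S$ winner phases and $\tilde S=1$ has $\mathbb E[\mathrm{Regret}]\ge\Omega(\sqrt{SKT})$.*

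## 4 Dynamic Regret Upper Bounds

**Theorem 3.** *Under GIC, Algorithm 2, whose only inputs are $K$ and $T$, satisfies*
$$\mathbb E[\mathrm{Regret}]\le\tilde O\left(\sqrt{S_{\rm int}KT}\right)=\tilde O\left(S^{1/3}\tilde S^{1/6}\sqrt{KT}+\sqrt{ST}\right).$$

Here $\tilde O$ hides a fixed power of $\log(KT)$, which we have not optimized. The proof is in Appendices B and C. The rate has two regimes.

- **Many arms, $S\le K^3\tilde S$.** The gain over $\sqrt{SKT}$ is $(S/\tilde S)^{1/6}$.
- **Many spurious switches, $S\ge K^3\tilde S$.** The regret is $\tilde O(\sqrt{ST})$, with no polynomial dependence on $K$.

Under GIC, the gain over the adaptive rate $K\sqrt{ST}$ is thus between $\sqrt K$ and $K$. By Theorem 1, no bound in terms of $(K,T,S,\tilde S)$ is better by more than logarithmic factors. Bounds in other parameters, such as $S_{\rm approx}$, can still be smaller on particular environments.

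## 5 A View of Condorcet Regret Through Certificates

Suk and Agarwal (2024) call $\delta_t(a,y)$ the *weighted Borda score* of arm $a$ with reference weight $y$. Take $y$ to be the learner's own play. GIC then says that, for every distribution $e$,
$$\delta_t(e,y)\le r_t(y),\qquad\text{with equality for }e=a_t^*. \tag{2}$$
So the margin by which *any* opponent beats $y$ certifies regret of $y$.

This suggests the rate (1). A search over $K/J$ random arms for $m$ rounds resolves a total margin of $\sqrt{Km/J}$, but includes the winner only with probability $1/J$. Certifying regret $B$ in this way can therefore require true regret
$$JB+\sqrt{SKT/J}. \tag{3}$$
To discard arms as unsafe, we must certify a total of $B=\sqrt{\tilde SKT}$. Minimizing (3) over $1\le J\le K$ gives $\sqrt{S_{\rm int}KT}$, up to a constant.

Theorem 1 shows that the factor $J$ is unavoidable. An arm that often loses to a single winner can be made indistinguishable from one that loses $J$ times less often to about $J$ tied winners.

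## 6 Algorithmic Design

By duplicating an arm, assume that $K$ is a power of two. Let $\ell\doteq\lceil C_0\log(KT)\rceil$ and $\Lambda\doteq\ell^{C_1}$, for sufficiently large universal integers $C_0,C_1$.

The base algorithm has a horizon $n$ and a guess $b$, both powers of two. It aims for regret $b\rho$, where $\rho\doteq\sqrt{Kn}$. For each power of two $c$, define
$$J_c=\min\{c,K\},\quad S_c=c^2J_c,\quad m_c=\frac n{S_c},\quad k_c=\frac K{J_c},\quad g_c=\frac{\rho}{cJ_c},\quad W_c=\frac\rho c,\quad \epsilon_c=\frac K{W_c}.$$
These satisfy
$$g_c=\sqrt{k_cm_c}=\epsilon_cm_c,\qquad S_cg_c=c\rho,\qquad Km_c=g_cW_c. \tag{4}$$
Call $c$ a **level** if $c\ge b$ and $\epsilon_c\le1/4$. Level $c$ handles $S_c$ winner phases. For a level, $m_c\ge16$ is a power of two and $g_c\ge4$. If $\epsilon_c>1/4$, then $n<4c\rho$.

### 6.1 Base Algorithm – Elimination with Random Probes

**Learners.** A *learner* with parameter $g\ge1$ maintains a distribution $p$ over its options, initially uniform. In one step it draws an option $o\sim p$ and receives a loss $z\in\{0,1\}$. It divides $p(o)$ by $1+z/(g\,p(o))$, renormalizes, and mixes in the uniform distribution with weight $1/T$.

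**Crews.** A *crew* searches for opponents that beat a target distribution $y_t$. It has its own clock, whose steps we call *ticks*. It also has a *guard*, which is a learner on $[K]$ with parameter $g_b$, and $\ell^2$ *slots*, some unused.

A used slot has parameters $(m,k)$ and a launch probability. Its *windows* are consecutive intervals of $m$ ticks. At the start of each window, with the launch probability, the slot starts a *probe* for that window. The probe is a learner with parameter $\sqrt{km}$ and $k+1$ options: $k$ distinct uniformly random arms, and the option of drawing an arm from the guard.

Let $e_t$ and $p_t$ be the arm distributions of a probe and its guard. When a slot with a live probe is selected, the crew *proposes* a duel. It chooses uniformly among the pairings
$$(e_t,y_t),\quad(e_t,p_t),\quad(p_t,y_t),\quad(p_t,p_t),$$
and draws the two arms independently. A fair coin decides whether the proposal is *accepted*.

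The probe and the guard then each take one step. A learner's loss is $1$ if the proposal is accepted, the learner is in the pairing, and its arm loses. Otherwise its loss is $0$. In the pairing $(p_t,p_t)$, the guard's arm is the first one. An accepted $(e_t,y_t)$ duel is an *attack*. Its *margin* $\xi_t$ is $1/2$ if the probe wins and $-1/2$ otherwise.

A *watch with budget $B$* is a crew with launch probabilities $\sqrt{km}/B$. One of its probes *fires*, and stops, when its total margin reaches $\ell\sqrt{km}$.

**Components of a Run.** A *run* starts with an active set $A=A_0$ and a *held arm* $h\sim\mathrm{Unif}(A_0)$. It initializes three components.

1. The **eviction crew** ticks every round and has target $\mathrm{Unif}(A)$. For each level $c$ it has a slot $(m_c,k_c)$ with launch probability $1/c$. Each arm has a score $X(a)$, initially $0$. Each probe has a stake $v$, initially $T^{-3}$. After a level-$c$ attack on arm $a$, update in order
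$$X(a)\leftarrow X(a)+\frac{|A_0|\,v\,(\xi_t-\epsilon_c)}{W_c},\qquad v\leftarrow\mathrm{clip}_{[T^{-3},1]}\left(v+\frac{v(\xi_t-\epsilon_c)}{g_c}\right). \tag{5}$$
Evict $a$ from $A$ if $X(a)\ge14\ell$.

2. The **sentinel** is a watch with budget $W_b$ that ticks every round and has target $h$. Its slots are $(m,K)$ for powers of two $1\le m\le m_b/J_b$. A firing starts a *retreat*, which lasts until the end of the current window of length $m_b$. During a retreat, the sentinel's probes are stopped and none are launched. The *reserve*, a separate learner on $[K]$ with parameter $g_b$, replaces $h$ during retreats.

3. The **audits** $1,\dots,\ell$ are watches with budget $\Lambda b\rho$. Each has a slot $(m,k)$ for all powers of two $1\le m\le n$ and $1\le k\le K$.

> **Algorithm 1: $\mathrm{Run}(n,b,A)$.** If $b$ is not a level, play arbitrarily until the deadline set by Algorithm 2. Otherwise, in each round:
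>
> 1. Select uniformly one of the $2\ell^2$ slots of the eviction crew and the sentinel.
>    - If it has a live probe, that crew makes a proposal.
>    - Otherwise, during a retreat, the reserve proposes a duel against itself, treated like $(p_t,p_t)$.
>    - Otherwise, play $(h,h)$.
>
>    Proposals made in this step belong to *layer* $0$.
> 2. Each proposal of layer $i-1$ is a tick of audit $i$, whose target is uniform on the two proposed arms.
>    - If the proposal is accepted, play it.
>    - If it is rejected, audit $i$ selects a slot uniformly. A live probe there makes a proposal of layer $i$, and step 2 is repeated.
>    - If that slot has no live probe, or $i>\ell$, play the rejected duel and discard its outcome.
> 3. Stop with an *alarm* if an audit probe fires or $\Lambda b^2$ retreats have begun. Also stop if $h$ is evicted, if $|A|\le|A_0|/2$, or at the deadline.

Every slot of every crew is thus selected with probability $1/(2\ell^2)$ at each of its ticks.

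### 6.2 Non-Stationary Meta-Algorithm

> **Algorithm 2.** Until round $T$:
>
> 1. Start an *episode*: set $n\leftarrow1$.
> 2. Start a *block* with a deadline $n$ rounds ahead. Set $A\leftarrow[K]$ and $b\leftarrow1$.
> 3. Call $\mathrm{Run}(n,b,A)$ repeatedly until the deadline or until $A=\emptyset$. Keep evictions between runs, and double $b$ after each alarm.
> 4. If $A=\emptyset$, go to step 1. Otherwise double $n$ and go to step 2.

## 7 Challenges of the Regret Analysis

**Most Probes Miss the Winner.** Their margins could cancel the evidence gathered by the few successful probes. The stake in (5) grows only while a probe is winning, so the total staked margin of a probe is never appreciably negative.

**Rare Large Losses.** If each winner beats a few active arms by a large margin, finding it evicts only those few arms. For this reason we hold a single arm. The sentinel caps its regret in each window, and evictions only need to control the capped regret (Lemma 12).

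**Unknown Winner Switches.** A guess $b$ that is too small shows itself through certified regret. Applying (3) with $B=b\rho$ to all rounds would lose a polynomial factor. We apply it only to the proposals, which occupy about $n/J_b$ rounds, and this saving offsets the larger threshold. The held arm is covered by all levels $c\ge b$ at once. Since audits also incur regret, each audit is checked by the next.

## 8 Conclusion and Future Questions

In terms of $S$ and $\tilde S$, the minimax rate is governed by $\tilde S$ under SST∩STI, by $S^{2/3}\tilde S^{1/3}+S/K$ under SST or GIC, and by $S$ under the Condorcet condition alone. Under GIC, adaptation to both counts costs only logarithmic factors.

Our logarithmic factors are large, and a practical algorithm with the same rate would be valuable. It would also be interesting to find the joint minimax rate in $S$, $\tilde S$ and $S_{\rm approx}$.

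## References

- Ailon, Karnin and Joachims (2014). Reducing dueling bandits to cardinal bandits. *ICML*.
- Auer, Gajane and Ortner (2019). Adaptively tracking the best bandit arm with an unknown number of distribution changes. *COLT*.
- Buening and Saha (2023). ANACONDA: An improved dynamic regret algorithm for adaptive non-stationary dueling bandits. *AISTATS*.
- Cai and Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*.
- Chen, Lee, Luo and Wei (2019). A new algorithm for non-stationary contextual bandits: Efficient, optimal, and parameter-free. *COLT*.
- Dudík, Hofmann, Schapire, Slivkins and Zoghi (2015). Contextual dueling bandits. *COLT*.
- Even-Dar, Kearns, Mansour and Wortman (2008). Regret to the best vs. regret to the average. *Machine Learning*.
- Herbster and Warmuth (1998). Tracking the best expert. *Machine Learning*.
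- Lepski, Nemirovski and Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*.
- Marinov and Zimmert (2021). The Pareto frontier of model selection for general contextual bandits. *NeurIPS*.
- Neu (2015). Explore no more: Improved high-probability regret bounds for non-stochastic bandits. *NeurIPS*.
- Saha and Gupta (2022). Optimal and efficient dynamic regret algorithms for non-stationary dueling bandits. *ICML*.
- Sani, Neu and Lazaric (2014). Exploiting easy data in online optimization. *NeurIPS*.
- Suk and Agarwal (2023). When can we track significant preference shifts in dueling bandits? *NeurIPS*.
- Suk and Agarwal (2024). Non-stationary dueling bandits under a weighted Borda criterion. arXiv:2403.12950.
- Suk and Kpotufe (2022). Tracking most significant arm switches in bandits. *COLT*.
- Wu and Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics*.
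- Zhang (2026). Toward optimal switching regret for multi-armed bandits with oblivious adversary. arXiv:2609.13547.
- Zimmert and Seldin (2018). Factored bandits. *NeurIPS*.

## A Regret Lower Bounds

Let $\ell=\lceil C_0\log(KT)\rceil$ with $C_0$ large. Put $D=2\ell$ and $K'=K-2$. Arms $1$ and $2$ are *candidates*, and the other $K'$ arms are *challengers*. Other notation is local to this appendix.

### A.1 Moment-Matched Priors

**Lemma 4.** *Let $0<|\alpha|\le1/32$. There are probability measures $\nu$ on $\{\alpha,1,4,\dots,D^2\}$ and $\nu'$ on $\{0,1,4,\dots,D^2\}$ with equal moments up to order $D$, such that $\nu(\alpha)$ and $\nu'(0)$ are at least $1-4|\alpha|$.*

*Proof.* Lagrange interpolation gives $f(\alpha)=\sum_{i=0}^Dw_if(i^2)$ for polynomials $f$ of degree at most $D$. For $i\ge1$,
$$|w_i|=\frac{|\alpha|}{i^2}\prod_{j\ge1,\,j\ne i}\frac{|j^2-\alpha|}{|j^2-i^2|}\le\frac{|\alpha|}{i^2}\,e^{|\alpha|\pi^2/6}\,\frac{2(D!)^2}{(D-i)!\,(D+i)!}.$$
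The last fraction is at most $2$. Hence $\sum_{i\ge1}|w_i|\le4|\alpha|$, and $w_0>0$ because the weights sum to one. Consider the signed measure with mass $1$ at $\alpha$ and $-w_i$ at $i^2$. Its positive and negative parts have the same total mass, which is at least $1$. Normalize them to obtain $\nu$ and $\nu'$. ∎

**Lemma 5.** *Let two priors on $[-\bar x,\bar x]$ have equal moments up to order $D$. For $x$ in their supports, let $\mathbb P_x$ be a law on a finite set, with $\mathbb P_x(\omega)=f_\omega(x)$ polynomial in $x$. Suppose a set $\mathcal G$ satisfies $\mathbb P_x(\mathcal G^c)\le\beta$ for these $x$, and $\sum_{\omega\in\mathcal G}|f_\omega(\zeta)|\le M$ for complex $\zeta$ with $|\zeta|=2\bar x$. Then the two mixtures are within total variation $\beta+M2^{-D}$.*

*Proof.* By Cauchy's formula, the absolute coefficients of $x^j$ in $f_\omega$ sum over $\omega\in\mathcal G$ to at most $M(2\bar x)^{-j}$. Degrees $j\le D$ cancel. So the $L^1$ distance is at most $2M2^{-D}$ on $\mathcal G$, and it is at most $2\beta$ off $\mathcal G$. ∎

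### A.2 Two Hard Families

Let $n=\lfloor S/\tilde S\rfloor$ and $m=\lfloor T/(n\tilde S)\rfloor\ge K$. Use $\tilde S$ independent *epochs*, each with $n$ *segments* of $m$ rounds. These cover at least $T/2$ rounds. Set $\delta_t=0$ in the remaining rounds.

In each epoch, a uniformly random candidate is *protected*. Independently in each segment, a uniformly random candidate is *marked*. Draw $Y\sim\nu'$ if the marked candidate is protected, and $Y\sim\nu$ otherwise. The matrix is constant on the segment and is defined as follows, with unspecified pairs tied.

**Family I.** Put $J=32n^{1/3}$, $\alpha=1/J$, $\bar x=D^2J/K'$ and $\epsilon=1/(40\sqrt{\ell m\bar x})$. This family is used only when $\bar x\le1/2$. Each challenger is independently *strong* with probability $x=JY/K'$. Strong challengers beat the marked candidate and all non-strong challengers by $\epsilon$.

**Family II.** Put $\alpha=-1/32$, $\bar x=1/(4\sqrt m)$ and $\epsilon=\bar x/(32D^2)$. With probability $1/2$ set $x=32\epsilon Y$, and otherwise set $x=\epsilon$. The marked candidate has gap $x$, possibly negative, over every challenger.

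In each matrix, a top group beats a bottom group by a common margin, and all other pairs tie. Placing the unmarked candidate between these groups shows that SST holds. There are at most $S$ winner phases.

**Lemma 6.** *Fix the marked candidate and the history before a segment. In either family, replacing $\nu$ by $\nu'$ changes the law of the segment's duels and outcomes by at most $1/(200T)$ in total variation.*

*Proof.* In Family II, only the case $x=32\epsilon Y$ matters. The segment can be simulated from $m$ independent $\mathrm{Ber}(1/2+x)$ coins. For $|\zeta|=2\bar x$,
$$\left(|\tfrac12+\zeta|+|\tfrac12-\zeta|\right)^m\le(1+4|\zeta|^2)^{m/2}\le2 .$$
Apply Lemma 5 with $\beta=0$ and $M=2$.

For Family I, let the bit $s_u$ indicate that challenger $u$ is strong. Give $u$ a stack of independent signs with mean $\mu s_u$, where $\mu=4\epsilon$. A duel can be simulated with at most one sign:

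- For challengers $u,u'$, return with equal probability the next sign of $u$ or the negated next sign of $u'$.
- For $u$ against the marked candidate, return with equal probability the next sign of $u$ or a fair sign.
- For all other duels, return a fair sign.

Once $n_0=\lceil m\bar x\rceil$ signs of $u$ have been read, disclose $s_u$ and let the simulator generate its later signs. At most $1/\bar x$ bits are disclosed. By convexity and data processing, it suffices to compare the laws of everything read by a deterministic simulator. Since $m\bar x\ge1$,
$$\bar x\mu^2m\ell=1/100,\qquad \mu^2n_0\ell\le1/50. \tag{6}$$

Let $n_u$ be the number of signs $\chi$ read from $u$, let $\Sigma_u$ be their sum, and let $\lambda_u=\prod(1+\mu\chi)$. A record with $N_0$ disclosed zeros and $N_1$ disclosed ones has probability
$$f(x)=f_0\,x^{N_1}(1-x)^{N_0}\prod_{u\text{ undisclosed}}\bigl(1+x(\lambda_u-1)\bigr),$$
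where $f_0$ does not depend on $x$. Let $\mathcal G$ consist of the records in which:

1. for every stack and every $j\le n_u$, the first $j$ signs sum to at most $2\sqrt{j\ell}$ in absolute value;
2. $|\sum_u\Sigma_u|\le\mu m+\sqrt{2m\ell}$;
3. $N_1\le\ell$.

Conditionally on the bits, the Azuma–Hoeffding inequality shows that (1) or (2) fails with probability $O(KTe^{-\ell})$. While (1) holds, $|\log\lambda_u|\le1/2$, so each newly disclosed bit equals one with conditional probability at most $4\bar x$. An exponential moment bound then shows that (1) holds and (3) fails with probability at most $e^{7-\ell}$. Thus we may take $\beta=O(KTe^{-\ell})$.

On $\mathcal G$ we have $\lambda_u-1=\mu\Sigma_u+O(\mu^2n_u\ell)$ and $(\lambda_u-1)^2=O(\mu^2n_u\ell)$. Each disclosed stack has $\mu|\Sigma_u|\le1$. Item (2) and equation (6) therefore give
$$\bar x\,\Bigl|\sum_{u\text{ undisclosed}}(\lambda_u-1)\Bigr|=O(1),\qquad \bar x^2\sum_u(\lambda_u-1)^2=O(1).$$
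Use $|1+s|\le\exp(\operatorname{Re}s+|s|^2/2)$ for complex $s$, and $1+s\ge e^{s-s^2}$ for real $|s|\le1/2$. Together with $N_0\le1/\bar x$ and $N_1\le\ell$, these give $|f(\zeta)|\le O(2^\ell)f(\bar x)$ for $|\zeta|=2\bar x$. So $M=O(2^\ell)$, and Lemma 5 bounds the distance by $O(KT2^{-\ell})$. ∎

### A.3 Proof of Theorem 1

**The Protected Arm Is Safe.** In Family II its regret is zero, because $\nu'$ is supported on nonnegative numbers.

In Family I it has positive regret in a segment with probability at most $2/J$. By a Chernoff bound, except with probability $T^2e^{-\ell}$, this happens in at most $4j/J+\ell$ of any $j$ consecutive segments. Note that $\epsilon\le\sqrt{K/(mJ)}/(80\ell)$. An interval $I$ in an epoch with $|I|\ge m$ meets at most $3|I|/m$ segments and has $|I|\le J^3m$. The protected arm's regret on it is thus at most
$$12\epsilon|I|/J+\epsilon m\ell\le\tfrac14\sqrt{K|I|}.$$
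For $|I|<m$, the bound $\epsilon|I|$ gives the same conclusion. Discarding the exceptional environments changes the expected regret by at most $T^3e^{-\ell}$, which is negligible.

**The Learner Pays $\Omega(\epsilon)$ per Round.** In Family I, call a segment *quiet* if the marked candidate is unprotected, $Y=\alpha$, and exactly one challenger is strong. This has probability at least $\frac12\cdot\frac78\cdot e^{-1}\ge\frac17$. In Family II, call a segment quiet if $|x|=\epsilon$. In both families, for each fixed arm, the probability that the segment is quiet and the arm has regret $\epsilon$ is at least $1/14$.

Fix a segment. Define a reference process in which candidate $1$ is protected in the earlier segments of this epoch and the current matrix is zero. Its plays are independent of the actual protected arm and of the current segment's draws.

By Lemma 6, the earlier segments of the two processes differ by at most $1/200$ in total variation. Averaged over quiet draws, the current segment contributes Kullback–Leibler divergence at most $8m\epsilon^2/K'$ in Family I, since the strong arm is uniform. In Family II it contributes at most $4m\epsilon^2$. By Pinsker's inequality, this adds at most $1/200$.

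The expected regret per round is therefore at least $\epsilon(1/14-1/100)\ge\epsilon/20$, for a total of at least $\epsilon T/40$. Since $m\le2T/S$, Families I and II give, respectively,
$$\Omega\left(\ell^{-3/2}S^{1/3}\tilde S^{1/6}\sqrt{KT}\right)\qquad\text{and}\qquad\Omega\left(\ell^{-2}\sqrt{ST}\right).$$
If Family I is unavailable, then $D^2J>K'/2$, so $S^{2/3}\tilde S^{1/3}=O(\ell^2S/K)$. In that case Family II alone gives the theorem. ∎

### A.4 Proof of Theorem 2

Use $S$ segments of length $m=\lfloor T/S\rfloor$, and put $\epsilon=\sqrt{K'/m}/16$. In each segment draw distinct challengers $u_1,u_2$ uniformly. Arm $u_i$ beats every arm except $u_1$, $u_2$ and candidate $i$ by $\epsilon$. All other pairs tie. Leftover rounds keep the last matrix.

In world $i\in\{1,2\}$, the winner is $u_i$, so candidate $i$ has zero regret throughout. The two worlds have the same matrices. Every arm other than $u_1,u_2$ has regret $\epsilon$ in at least one world.

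The average divergence of a segment from the zero matrix is at most $16m\epsilon^2/K'=1/16$. By Pinsker's inequality, each played arm lies in $\{u_1,u_2\}$ with probability at most $2/K'+0.18\le0.68$. So some environment in one of the worlds has expected regret $\Omega(\epsilon T)=\Omega(\sqrt{SKT})$.

Finally, add a small positive margin to the winner's comparisons with all other arms. This makes it unique and keeps candidate $i$ safe. The bound persists because expected regret is continuous in the margin. ∎

## B Regret Analysis Preliminaries and Estimation Bounds

We write $\lesssim$ for inequality up to a factor $O(\ell^{O(1)})$ that does not depend on $\Lambda$.

Fix a run in which $b$ is a level, and condition on the history before it. Let $\sigma$ be the number of winner phases in the scheduled interval of its block, cut at $T$. A *piece* of an interval of ticks is a maximal subinterval with constant winner. Every crew's clock has at most $\sigma$ pieces.

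**The Extended Run.** For the analysis, continue the run until the deadline or until $|A|\le|A_0|/2$. An audit probe that fires merely stops. The sentinel and the reserve make no further proposals once $h$ is evicted or $\Lambda b^2$ retreats have begun. The real run is a prefix of this *extended run*.

Give each component independent randomness, including the randomness of its duel outcomes. Two facts then hold in the extended run by construction.

- **(I1)** The eviction crew's entire history is independent of $h$.
- **(I2)** The ticks and targets of a watch are determined by randomness other than its own launch coins and sampled arms.

For an audit, (I2) holds because lower layers receive no feedback from a rejected proposal, whatever the audit does with the round.

**Lemma 7.** *Consider a learner with $2\le N\le K+1$ options and parameter $g\ge1$. Suppose option $o$ has conditional mean loss $\bar z_t(o)$, determined before the draw. For any fixed option $o$ and interval $I$ of at most $T$ steps, with probability at least $1-2e^{-\ell}$,*
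$$\sum_{t\in I}\bigl(\langle p_t,\bar z_t\rangle-\bar z_t(o)\bigr)\le O(\ell g+N|I|/g).$$

*Proof.* Put $\eta=1/g$. Let $o_t$ be the drawn option and $q=p_t(o_t)$. The normalizer is $Z=1-z_t\eta q/(q+\eta)$. Hence $Ze^{\eta z_t}\le e^{\eta^2/(q+\eta)}\le1+2\eta^2/(q+\eta)$, and
$$\Bigl(1-\frac1T\Bigr)e^{\eta z_t}\frac{p_t(o)}{p_{t+1}(o)}\le\Bigl(1+\frac{2\eta^2}{q+\eta}\Bigr)\Bigl(1+\frac{\eta z_t\mathbf 1\{o_t=o\}}{p_t(o)}\Bigr).$$
The right side has conditional mean at most $1+\eta\bar z_t(o)+3N\eta^2$. Multiply over $I$, use $1/(NT)\le p_t(o)\le1$, and apply Markov's inequality. With probability at least $1-e^{-\ell}$,
$$\eta\sum_{t\in I}(z_t-\bar z_t(o))\le\ell+\log(4NT)+3N\eta^2|I| .$$
By Azuma–Hoeffding, replacing $z_t$ by $\langle p_t,\bar z_t\rangle$ adds at most $\sqrt{\ell|I|}\le\ell g+|I|/g$, except with probability $e^{-\ell}$. ∎

For an interval $I$ of a crew's ticks, put $R(I)=\sum_{t\in I}r_t(y_t)$. Suppose $I$ lies in the life of a probe with parameter $g=\sqrt{km}$. Let $G_I$ be the sum of its margins on $I$, and let $\sum'$ run over the ticks in $I$ at which its slot is selected. Since $g^2\ge m$, Azuma–Hoeffding gives
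$$\Bigl|G_I-\frac18{\sum}'\delta_t(e_t,y_t)\Bigr|\le\sqrt\ell\,g,\qquad\Bigl|{\sum}'r_t(y_t)-\frac{R(I)}{2\ell^2}\Bigr|\le\sqrt\ell\,g, \tag{7}$$
except with probability $4e^{-\ell}$.

Let $\mathcal E$ be the event that Lemma 7 and (7) hold for all learners, options and intervals of the extended run. A union bound gives $\mathbb P(\mathcal E^c)\le(KT)^{-10}$ for large $C_0$. The contribution of $\mathcal E^c$ to each expectation below is $O(1)$, and we absorb it without further comment.

**Lemma 8.** *On $\mathcal E$, the following hold.*

*(a) A probe of a watch fires on a window $I$ only if $R(I)\ge g$.*

*(b) If $I$ lies in a probe's life, and the winner is constant on $I$ and among the probe's arms, then $R(I)\le16\ell^2G_I+O(\ell^3g)$.*

*(c) If a crew makes $N$ proposals, and $G$ denotes a probe's total margin, then*
$$\sum_{\rm proposals}\bigl(r_t(e_t)+r_t(p_t)+r_t(y_t)\bigr)\lesssim\sigma g_b+\frac{KN}{g_b}+\sum_{\rm probes}(g+G^+).$$
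*The reserve satisfies $\sum r_t(p_t)\lesssim\sigma g_b+KN/g_b$ over its $N$ proposals.*

*Proof.* (a) By (2) and (7), a firing requires $\ell g\le R(I)+\sqrt\ell\,g$.

(b) Up to a constant common to all options, the probe's mean loss for option $o$ is $-\frac18(\delta_t(o,y_t)+\delta_t(o,p_t))$. Lemma 7, with the winner as comparator, gives
$${\sum}'\bigl(r_t(y_t)-\delta_t(e_t,y_t)\bigr)+{\sum}'\bigl(r_t(p_t)-\delta_t(e_t,p_t)\bigr)\le O(\ell g).$$
The second sum is nonnegative by (2). Drop it and apply (7).

(c) Apply Lemma 7 to the guard on each piece. Since $\delta_t(p_t,p_t)=0$,
$$\sum\bigl(r_t(e_t)+r_t(p_t)+r_t(y_t)\bigr)\le\sum\bigl(\delta_t(p_t,e_t)+\delta_t(p_t,y_t)\bigr)+O(\ell\sigma g_b+KN/g_b).$$
Next apply Lemma 7 to each probe, with the option of following the guard as comparator. Together with (7), this gives
$${\sum}'\bigl(\delta_t(p_t,e_t)+\delta_t(p_t,y_t)\bigr)\le{\sum}'\delta_t(e_t,y_t)+O(\ell g)\le8G+O(\ell g).$$
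Sum over probes. For the reserve, only the first step is needed. ∎

Fix a watch and one of its subset sizes $k$. Let $\bar m$ be its limit on window lengths, so $\bar m=m_b/J_b$ for the sentinel and $\bar m=n$ for an audit. Call a complete window $I$ of the extended run **bad** if its winner is constant and $R(I)>C\ell^3\sqrt{k|I|}$. For a large constant $C$, Lemma 8(b) implies that, on $\mathcal E$, a probe containing the winner cannot complete a bad window without firing.

**Lemma 9.** *(a) Every interval $Q$ of ticks with $\sigma_Q$ pieces satisfies*
$$R(Q)\lesssim\sqrt{\sigma_Qk|Q|}+|Q|\sqrt{k/\bar m}+\sum_{\text{bad }I\subseteq Q}\sqrt{k|I|}.$$
*(b) Let $\mathcal B$ be the set of bad windows that start during the real run and, for the sentinel, outside a retreat. Then $\mathbb E\sum_{I\in\mathcal B}\sqrt{k|I|}\lesssim(K/k)\Lambda b\rho$.*

*Proof.* (a) If $\bar m<1$, the second term exceeds $|Q|$. Otherwise, partition each piece into maximal windows. Each length below $\bar m$ occurs at most twice per piece. By Cauchy–Schwarz, the sum of $\sqrt{k|I|}$ over these windows is at most a constant times the first two terms.

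Now bisect bad windows until none remains; a single tick is never bad. Each final window has regret at most $C\ell^3\sqrt{k|I|}$, and is either an initial window or half of a bad one. This proves (a).

(b) Call $I\in\mathcal B$ *covered* if its size-$k$ probe is launched and contains the winner. By (I2), the event $I\in\mathcal B$ is independent of this window's launch coin and sampled arms. For a watch with budget $B$, therefore,
$$\mathbb E[\#\text{covered}]=\frac k{KB}\,\mathbb E\sum_{I\in\mathcal B}\sqrt{k|I|}.$$
On $\mathcal E$, a covered window of an audit contains that audit's last tick in the real run. There are at most $\ell$ such windows, and $B=\Lambda b\rho$. A covered window of the sentinel contains a firing that starts a retreat, or the last round of the real run. There are at most $\ell(\Lambda b^2+1)$ such windows, and $B=\rho/b$. ∎

## C Dynamic Regret Analysis

### C.1 Episodes Align with Significant Phases

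**Lemma 10.** *With probability at least $1-2Ke^{-\ell}$, no arm is evicted while it is safe on the elapsed part of the run.*

*Proof.* Fix an arm $a$, and consider only the rounds through which it remains safe. Draw the eviction crew's launch coins in advance, and put
$$V=\sum_{c}\ \sum_{I\text{ launched at level }c}R_I(a)/W_c .$$
The windows contribute independently, each at most $\sqrt{Km_c}/W_c\le1$. Also $\mathbb EV\le\sum_c\rho/(cW_c)\le\ell$. Hence $V\le3\ell$, except with probability $e^{-\ell}$.

In a level-$c$ attack, put $\theta=|A_0|v/W_c\le\epsilon_c$. Given that $a$ is the attacked arm, Hoeffding's lemma and (2) give
$$\mathbb E\,e^{\theta(\xi_t-\epsilon_c)}\le e^{\theta r_t(a)+\theta^2/8-\theta\epsilon_c}\le1+2\theta r_t(a).$$
Arm $a$ is attacked with probability at most $2/|A_0|$. So the attack multiplies $e^{X(a)}$ by at most $e^{4r_t(a)/W_c}$ in conditional expectation. By Ville's inequality, $X(a)\le\ell+4V$ throughout, except with probability $e^{-\ell}$. On both events, $X(a)\le13\ell$. ∎

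With probability at least $1-T^{-2}$, therefore, a block ends with $A=\emptyset$ only if it has no safe arm. There are then at most $\tilde S$ episodes.

### C.2 Bounding the Capped Regret of the Held Arm

Let $v'$ be the stake in (5) before clipping, and say that the probe *banks* $g_c(v'-1)^+$ at that attack. Write $\Pi_I$ for the amount a probe banks on an interval $I$, and $\Pi^c$ for the total banked at level $c$.

**Lemma 11.** *In every realization, $G_I\le\Pi_I+O(\ell g_c)$ and $\Pi^c\le O(\ell W_c)$.*

*Proof.* The logarithm of the next stake is at least $\log v'-(v'-1)^+$. Summing over the attacks in $I$ gives
$$\sum\log\bigl(1+(\xi_t-\epsilon_c)/g_c\bigr)\le3\log T+\Pi_I/g_c .$$
The first claim follows from $\log(1+s)\ge s-s^2$, together with $\epsilon_cm_c=g_c$ and $m_c\le g_c^2$.

For the second claim, note that $v(\xi_t-\epsilon_c)=g_c(v'-v)$. Clipping from below adds at most $2T^{-3}/g_c$ to a stake, and a final stake is at least its initial value. So the sum of $v(\xi_t-\epsilon_c)$ over a probe's life is at least the amount it banks, minus $2T^{-3}$ per attack. By (5),
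$$\frac1{|A_0|}\sum_{a\in A_0}X(a)\ge\sum_c\frac{\Pi^c}{W_c}-1 .$$
Score increments are at most $1$, and a score is frozen on eviction. The left side is therefore at most $14\ell+1$. ∎

For a level-$c$ window $I$ that starts in the extended run, let $A_I$ be the active set at its start. Cut $I$ only at the deadline, and define
$$\Phi_c=\sum_I\mathbf 1\{h\in A_I\}\min\{R_I(h),W_c\}.$$

**Lemma 12.** *If $c$ is a level with $S_c\ge\sigma$, then $\mathbb E\Phi_c\lesssim c\rho$.*

*Proof.* For each piece $Q$ of a window $I$, put
$$\phi_Q=\frac1{|A_0|}\sum_{a\in A_I}R_Q(a)\min\{1,W_c/R_I(a)\}.$$
By (I1), $\mathbb E\Phi_c=\mathbb E\sum_Q\phi_Q$. There are at most $S_c+\sigma\le2S_c$ pieces in total.

Call $Q$ *covered* if the probe of $I$ is launched and contains the winner of $Q$. Given the history before $I$, the value $\phi_Q$ is fixed, and $Q$ is covered with probability $1/(cJ_c)$.

Split $\sum_{Q\text{ covered}}\phi_Q$ into three parts.

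- The last window of the extended run contributes at most $W_c$.
- An arm evicted during a window contributes at most $W_c/|A_0|$ in that window. These contributions total at most $W_c$.
- All other terms involve arms that are active throughout the window. For a piece $Q$ they sum to at most $R(Q)$. On $\mathcal E$, Lemmas 8(b) and 11 give $R(Q)\lesssim\Pi_Q+g_c$.

Since $\Pi^c\lesssim W_c$, we obtain $\sum_{Q\text{ covered}}\phi_Q\lesssim W_c+g_c\cdot\#\text{covered}$. Take expectations and multiply by $cJ_c$. By (4),
$$\mathbb E\Phi_c\lesssim cJ_cW_c+2S_cg_c=J_c\rho+2c\rho\le3c\rho.\qquad∎$$

### C.3 Bounding the Regret of a Run

Let $c_\sigma$ be the least power of two with $S_{c_\sigma}\ge\sigma$. Then
$$c_\sigma\le2\bigl(\sigma^{1/3}+\sqrt{\sigma/K}\bigr). \tag{8}$$
In the extended run, let $F\le\Lambda b^2$ be the number of retreats and $N$ the number of layer-$0$ proposals. No layer makes more than $N$ proposals. All launch probabilities in layer $0$ are at most $1/J_b$, so
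$$\mathbb EN\le\frac n{J_b}+m_b\,\mathbb EF=\frac n{J_b}\Bigl(1+\frac{\mathbb EF}{b^2}\Bigr). \tag{9}$$

**Proposition 13.** *The real run has expected regret $\lesssim\Lambda c\rho$, where $c=\max\{b,c_\sigma\}$.*

*Proof.* If $c$ is not a level, then $n<4c\rho$ and there is nothing to prove. Otherwise, every duel played is either $(h,h)$ outside a retreat or a proposal. We bound the two kinds separately.

**The Held Arm.** Let $I$ be a level-$c$ window with $\sigma_I$ pieces. It lies inside one window of length $m_b$. Its rounds in the real run and outside a retreat therefore form a prefix $Q$.

Apply Lemma 9(a) to the sentinel on $Q$. By (4), the first two terms are bounded by
$$\sqrt{\sigma_IKm_c}=\sqrt{\sigma_Ig_cW_c}\le W_c+\sigma_Ig_c,\qquad m_c\sqrt{KJ_b/m_b}=\frac{g_cW_c}{g_b}\le W_c .$$
Since also $R_Q(h)\le R_I(h)$,
$$R_Q(h)\lesssim\min\{R_I(h),W_c\}+\sigma_Ig_c+\sum_{\text{bad }I'\subseteq Q}\sqrt{K|I'|}.$$
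Sum over the windows with $Q\ne\emptyset$, all of which have $h\in A_I$. Lemma 12, the bound $\sum_I\sigma_I\le2S_c$, and Lemma 9(b) give an expected total $\lesssim c\rho+\Lambda b\rho$.

**The Proposals.** For $1\le i\le\ell$, the regret of all layer-$(i-1)$ proposals equals $R(Q)$ for audit $i$, where $Q$ consists of its ticks in the real run. Put $J=\min\{K,c/b\}$ and apply Lemma 9 with $k=K/J$ and $\bar m=n$. By Jensen's inequality and (9),
$$\mathbb ER(Q)\lesssim\sqrt{\frac{\sigma K\,\mathbb EN}J}+J\Lambda b\rho\lesssim c\rho\sqrt{\frac{\Lambda J_c}{JJ_b}}+\Lambda c\rho .$$
Here we used $\sigma\le c^2J_c$ and $Jb\le c$. Since $J_c\le JJ_b$, the right side is at most $2\Lambda c\rho$.

Sum over $i$. A proposal of layer $\ell$ occurs with probability at most $2^{-\ell}$ per round, so that layer contributes $O(1)$. ∎

### C.4 Alarms Are Rare Once the Guess Is Large Enough

**Proposition 14.** *For $C_1$ large enough, a run with $b\ge c_\sigma$ ends in an alarm with probability at most $1/(8\ell)$.*

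*Proof.* We work in the extended run. By Lemma 8(a) and the launch probabilities, a level-$b$ window $I$ contains a retreat, on $\mathcal E$, with conditional probability at most $\min\{1,\ell R_I(h)/W_b\}$. Lemma 12 then gives
$$\mathbb EF\lesssim\mathbb E\Phi_b/W_b+1\lesssim b^2 .$$
So $\mathbb P(F\ge\Lambda b^2)\lesssim1/\Lambda$, and (9) gives $\mathbb EN\lesssim n/J_b$.

Let $U_i$ be the regret of the layer-$i$ proposals. We bound the expectations of the terms in Lemma 8(c).

- Each guard, and the reserve, contributes $\sigma g_b+K\,\mathbb EN/g_b\lesssim S_bg_b+Kn/(J_bg_b)=2b\rho$.
- By Lemma 11, the level-$c$ eviction probes contribute $\lesssim(S_c/c)g_c+W_c\le2\rho$.
- A probe of a watch has $G\le\ell g+1$. So a slot with budget $B$ contributes $\lesssim(n/m)\,km/B\le\rho^2/B\le b\rho$.

Hence $\mathbb EU_i\lesssim b\rho$ for every $i$. By Lemma 8(a) and (I2), audit $i$ fires with probability at most
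$$\mathbb P(\mathcal E^c)+\mathbb E\sum_{(m,k)}\sum_I\frac{\sqrt{km}}{\Lambda b\rho}\mathbf 1\bigl\{R(I)\ge\sqrt{km}\bigr\}\le\mathbb P(\mathcal E^c)+\frac{\ell^2\,\mathbb EU_{i-1}}{\Lambda b\rho}.$$
The total alarm probability is thus at most $\mathbb P(\mathcal E^c)+O(\ell^{O(1)})/\Lambda$. The first term is below $1/(16\ell)$ for large $C_0$, since it is at most $\mathrm{poly}(K,T,\ell)\,e^{-\ell}$. The hidden factor in the second term does not depend on $\Lambda$, so a large $C_1$ completes the proof. ∎

### C.5 Summing Regret Over Episodes (Proof of Theorem 3)

**One Block.** By (I1), the held arm is evicted strictly before $A$ halves with probability at most $1/2$. At a fixed value of $b$, at most $\log_2K+2\le\ell$ runs end in any other way. So, given that this value is reached, it is used for at most $2\ell$ runs in expectation.

By Proposition 14, a value $b\ge c_\sigma$ is therefore doubled with conditional probability at most $1/4$. The value $2^jc_\sigma$ is reached with probability at most $4^{-j}$. Proposition 13 also holds trivially when $b$ is not a level. Summing it over runs and using (8), the conditional expected regret of a block is
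$$\lesssim\Lambda c_\sigma\rho\lesssim\Lambda\bigl(\sigma^{1/3}\sqrt{Kn}+\sqrt{\sigma n}\bigr). \tag{10}$$

**All Blocks.** By Section C.1, we may assume that there are at most $\tilde S$ episodes. The complementary event adds only a polylogarithmic term to the expected sum of (10).

Fix $n$, and suppose $M$ blocks have scheduled length $n$. If $n\ge2$, each follows a completed block of length $n/2$. Hence $M\le\min\{\tilde S,2T/n\}$, and each round lies in at most two of their scheduled intervals. Both facts also hold for $n=1$. The phase counts of these blocks thus satisfy $\sum\sigma\le M+2S\le3S$.

By Hölder's inequality,
$$\sum\sigma^{1/3}\sqrt{Kn}\le(3S)^{1/3}M^{1/6}\sqrt{KnM}=O\bigl(S^{1/3}\tilde S^{1/6}\sqrt{KT}\bigr),$$
$$\sum\sqrt{\sigma n}\le\sqrt{3SnM}=O\bigl(\sqrt{ST}\bigr).$$
There are at most $\ell$ values of $n$, and $\Lambda$ is a fixed power of $\ell$. This proves Theorem 3. ∎

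## D Additional Related Work

**Dueling bandits.** GIC comes from the identifiability assumption of Zimmert and Seldin (2018). Playing adversarial bandit learners against each other goes back to Ailon et al. (2014) and Dudík et al. (2015). Hiding a safe arm among rapidly changing winners is the idea behind the lower bound of Suk and Agarwal (2023).

**Non-stationary multi-armed bandits.** Significant shifts, and restarting when every arm is evicted, are due to Suk and Kpotufe (2022). Our watches adapt the randomized replays of Auer et al. (2019) and Chen et al. (2019). Zhang (2026) obtains near-optimal switching regret against oblivious losses without knowing the number of switches, using tests on dyadic intervals and a doubling rule. Marinov and Zimmert (2021) rule this out against adaptive losses. These results concern numerical feedback. In a duel, a learner's losses depend on its opponent, and regret against a safe arm does not control regret against the winner.

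**Technical tools.** Our learner is a variant of implicit exploration (Neu, 2015) with fixed share (Herbster and Warmuth, 1998). The stake uses the multiplicative update with an uneven prior from work on near-zero regret to a designated expert (Even-Dar et al., 2008; Sani et al., 2014). Zhang (2026) also uses an uneven prior to keep unsuccessful tests cheap. Moment matching is a standard method for estimating nonsmooth functionals (Lepski et al., 1999; Cai and Low, 2011). Family I follows its use for support size estimation (Wu and Yang, 2019), and Lemma 6 extends that argument to adaptively chosen duels.
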